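# Separable Regularization of Saddle Flows: Power Penalties and Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a saddle flow can converge under separable regularization, the device of You and Mallada that ties each variable to a virtual copy. With their quadratic penalties, the worst-case residual decays no faster than $t^{-1/2}$. We show that raising the exponent of the dual penalty from $2$ to $3+\sqrt5$ gives the last-iterate rate $t^{-(1+\sqrt5)/4}\approx t^{-0.809}$ for every continuously differentiable convex-concave function with a saddle point. With $k$ copies in total, the exponent is half the $k$-bonacci constant, and it is a larger algebraic number when the gradient is Lipschitz. No convex separable regularization with the same number of copies has a better exponent. The results cover projected flows. They also give a distributed constant-step iteration for linear programs with rate $t^{-0.919}$.

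## I. Introduction

Saddle flow dynamics descend in one group of variables and ascend in the other. They go back to Arrow, Hurwicz and Uzawa [1], and are a standard model of distributed optimization. They converge under strict convexity-concavity [2], but may otherwise oscillate forever [3].

Regularization removes the oscillations. You and Mallada [4] couple every variable to a virtual copy through a quadratic penalty, and prove convergence by means of an observable certificate. The resulting flow is time-invariant, nonexpansive, and as distributed as the original one. The method is extended in [5] and discretized in [6]. Holding and Lestas [3] study a related auxiliary-variable method with general penalties. None of these works gives a rate for this regularization on general convex-concave functions.

For time-invariant methods, the benchmark last-iterate rate is $t^{-1/2}$. It is tight for the proximal point method [7] and the extragradient method [8], and stationary linear first-order methods cannot improve on it [9]. Anchoring attains the faster rate $t^{-1}$ [10], [11], and step-size schedules also accelerate [12], but both use an explicit clock. The autonomous system of [13] accelerates by driving a proximal step size to infinity. Nonlinear closed-loop damping has been studied for convex minimization [14].

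We ask which penalty one should choose in [4], and what each virtual copy is worth. The answer is an exact optimal exponent for every number of copies. It is attained by penalties with distinct, generally irrational, powers, and it approaches $1$ geometrically without reaching it. To our knowledge, no worst-case exponent above $1/2$ was known for a time-invariant saddle flow on this class of functions.

Section II sets up the problem. Section III proves the upper and lower bounds, Section IV treats linear programs in discrete time, and Section V concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$ and the $\ell^p$ norm is $\|\cdot\|_p$. For a function $f$ of time and $h,T>0$, let
$$\Delta_hf(t)=f(t+h)-f(t),\quad \sigma_hf=\frac{\Delta_hf}{h},\quad \sigma_0f=\dot f,\quad |f|_T^2=\frac1T\int_0^T\|f\|^2dt .$$

## II. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ be nonempty, closed and convex. For a function $S(x,y)$, write $u=(x,y)$ and $F=(\nabla_xS,-\nabla_yS)$. Fix $L\in(0,\infty]$.

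**Assumption 1.** $S$ is convex-concave and continuously differentiable on $\mathbb R^n\times\mathbb R^m$, and has a saddle point over $\mathcal X\times\mathcal Y$. If $L<\infty$, then $F$ is $L$-Lipschitz.

The case $L=\infty$ is the regularity assumed in [4]. We measure accuracy by the residual
$$\operatorname{res}(u)=\operatorname{dist}\big(0,F(u)+N_{\mathcal X\times\mathcal Y}(u)\big),$$
where $N$ denotes the normal cone. It vanishes exactly at saddle points.

**Definition 1 (Separable Regularization).** A *regularizer of order $d\ge0$* is a pair $(\phi,q)$, where $q\in\mathbb R^d$ and $\phi:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable, with $\phi(0)=0<\phi(e)$ for $e\ne0$. Give each $x_i$ a regularizer $(\phi_i,q_i)$ of order $k_x$, and each $y_i$ a regularizer $(\psi_i,q_i')$ of order $k_y$. The function
$$\hat S=S(x,y)+\sum_i\phi_i(x_iq_i-z_i)-\sum_i\psi_i(y_iq_i'-w_i)$$
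is a *separable regularization of order* $k=k_x+k_y\ge1$. The regularizers do not depend on $S$.

The method of [4] has $k_x=k_y=1$, $q_i=q_i'=1$ and $\phi_i(e)=\psi_i(e)=e^2/(2\rho)$.

**Remark.** The form of the penalty is forced. Let $R(s,z)$ be convex, and suppose that for each $s\in\mathbb R$ its minimum over $z$ is $0$ and is attained at one point. Its zero set is then a line, and $R$ is invariant along that line. Hence $R=\phi(sq-z)$ after translating $z$.

Put $X=(x,z)$, $Y=(y,w)$, $\xi=(X,Y)$ and $G=(\nabla_X\hat S,-\nabla_Y\hat S)$. The projected saddle flow of $\hat S$ is
$$\dot\xi\in-G(\xi)-N(\xi),\tag{1}$$
where $N$ is the normal cone of the constraints on $(x,y)$. Its equilibria $\xi_\star$ are the saddle points of $S$ with aligned virtual variables, $z_i=x_iq_i$ and $w_i=y_iq_i'$.

The operator $G+N$ is maximal monotone. By [15, Theorem 3.1], each feasible initial state has a unique Lipschitz solution, and distances between solutions do not increase. Moreover, the speed
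$$v(t)=\operatorname{dist}\big(0,G(\xi(t))+N(\xi(t))\big)$$
is nonincreasing and equals $\|\dot\xi(t)\|$ almost everywhere.

**Definition 2 (Worst-Case Residual).** Fix $n,m,L$, the regularizers and $D>0$. Let $\mathcal R(t)$ be the supremum of $\operatorname{res}(u(t))$ over all problems satisfying Assumption 1 and all solutions of (1) with
$$\operatorname{res}(u(0))\le D,\qquad \|\xi(0)-\xi_\star\|\le D\ \text{ for some equilibrium }\xi_\star .$$

## III. Convergence Rates

### A. Optimal Exponents

For $\theta\in[1/2,1]$, define
$$\beta_0=\begin{cases}0,&L=\infty,\\ 1/(1+2\theta),&L<\infty,\end{cases}\qquad \beta_j=\frac{1+\beta_{j-1}}{2\theta}\quad(1\le j\le k).\tag{2}$$
The number $\beta_k$ is strictly decreasing in $\theta$. It is at least $1$ at $\theta=1/2$ and less than $1$ at $\theta=1$. From now on, $\theta\in[1/2,1)$ is the unique value with $\beta_k=1$. Equivalently, $\lambda=2\theta$ solves
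$$\lambda^k=\lambda^{k-1}+\dots+\lambda+1+\begin{cases}0,&L=\infty,\\ 1/(1+\lambda),&L<\infty.\end{cases}$$
Since $\beta_1>\beta_0$, induction gives $0\le\beta_0<\dots<\beta_k=1$. Set
$$p_j=\frac{2}{1-\beta_{j-1}}\ge2,\qquad 1\le j\le k.$$

| $k$ | $\theta$ for $L=\infty$ | powers $p_j$ | $\theta$ for $L<\infty$ | powers $p_j$ |
|---|---|---|---|---|
| 1 | $1/2$ | $2$ | $1/\sqrt2$ | $2+\sqrt2$ |
| 2 | $(1+\sqrt5)/4$ | $2,\ 3+\sqrt5$ | $0.8846$ | $3.13,\ 8.67$ |
| 3 | $0.9196$ | $2,\ 4.38,\ 12.44$ | $0.9497$ | $3.05,\ 6.85,\ 19.87$ |

Split $\{1,\dots,k\}$ arbitrarily into sets $J_x$ and $J_y$, one of which may be empty. The *power regularization* is
$$\hat S=S(x,y)+\sum_{j\in J_x}\frac{\|x-z^j\|_{p_j}^{p_j}}{p_j}-\sum_{j\in J_y}\frac{\|y-z^j\|_{p_j}^{p_j}}{p_j}.\tag{3}$$
Here $z^j$ is a virtual copy of $x$ or of $y$, and it belongs to $X$ or to $Y$ accordingly.

**Theorem 1 (Rate of Power Regularization).** *Under (3), every solution of (1) converges to an equilibrium, and*
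$$\mathcal R(t)\le Ct^{-\theta}\qquad(t>0),$$
*where $C$ depends only on $k,n,m,L,D$.*

**Theorem 2 (Optimality).** *Every separable regularization of order $k$ satisfies*
$$\limsup_{t\to\infty}t^\theta\,\mathcal R(t)>0 .$$
*This holds already for the unconstrained functions $S=\omega x_1y_1$ with $0<\omega\le L$.*

The two theorems reflect one mechanism. A virtual copy damps an oscillation only within a range of amplitudes. Below that range the copy barely moves, and above it the copy follows with negligible lag. The powers $p_j$ place $k$ such ranges end to end.

### B. Power Regularization

The proof of Theorem 1 uses three lemmas. Let $e^j=x-z^j$ for $j\in J_x$ and $e^j=y-z^j$ for $j\in J_y$. In both cases
$$\dot z^j=g_j(e^j),\qquad g_j(s)=|s|^{p_j-2}s\ \text{ entrywise}.$$
Throughout this subsection we consider a solution with $v\le r$ and $\|\xi-\xi_\star\|\le D$ on $[0,\infty)$. Constants $C$ depend only on $k,n,m,L,D$.

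The first lemma is a quantitative form of the certificate argument in [4]. It compares a solution with its own time shift rather than with an equilibrium.

**Lemma 3 (Range of a Virtual Copy).** *With $\beta=\beta_{j-1}$, for all $h,T>0$,*
$$|\sigma_he^j|_T\le Cr\,(hr)^{-\beta}\,T^{-(1-\beta)/2},\tag{4}$$
$$|\sigma_hz^j-\dot z^j|_T\le C\,hr\;r^{\beta/(1+\beta)}\,T^{-1/2}.\tag{5}$$
*If $\beta=0$, then (4) also holds at $h=0$, with $(hr)^{-\beta}$ read as $1$.*

*Proof.* Monotonicity of $F$ and $N$ gives
$$\frac d{dt}\frac12\|\Delta_h\xi\|^2\le-\sum_j\langle\Delta_he^j,\Delta_h\dot z^j\rangle .$$
Each inner product is nonnegative and $\|\Delta_h\xi(0)\|\le hr$. Therefore
$$\int_0^\infty\langle\Delta_he^j,\Delta_h\dot z^j\rangle\,dt\le\tfrac12h^2r^2.\tag{6}$$

Write $p=p_j$. The scalar inequality $(g_j(s)-g_j(s'))(s-s')\ge2^{2-p}|s-s'|^p$ bounds the integrand below by $C^{-1}\|\Delta_he^j\|^p$. Jensen's inequality then gives $|\Delta_he^j|_T\le C(h^2r^2/T)^{1/p}$. This is (4), since $2/p=1-\beta$. For $\beta=0$, let $h\to0$.

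Every entry of $g_j(e^j)=\dot z^j$ is at most $r$ in absolute value. On the interval where $|g_j|\le r$, we have
$$g_j'\le(p-1)r^{(p-2)/(p-1)}=(p-1)r^{2\beta/(1+\beta)}.$$
Thus $\|\Delta_h\dot z^j\|^2\le Cr^{2\beta/(1+\beta)}\langle\Delta_he^j,\Delta_h\dot z^j\rangle$. Now (5) follows from (6), Minkowski's inequality and the identity $\sigma_hz^j-\dot z^j=h^{-1}\int_0^h\Delta_s\dot z^j\,ds$. ∎

The second lemma lets copies of $x$ control $y$, and conversely. It is an analogue of the classical equipartition of energy for oscillators. Its proof uses convexity-concavity, and not only monotonicity.

**Lemma 4 (Equipartition).** *For all $h\ge0$ and $T>0$,*
$$\Big|\,|\sigma_hX|_T^2-|\sigma_hY|_T^2\,\Big|\le\frac{hr^2+2Dr}{T}.$$

*Proof.* Write $\hat S_t=\hat S(\xi(t))$. For almost all $t,t'$, convexity, concavity and (1) give
$$\hat S_t-\langle\dot X(t),X(t')-X(t)\rangle\le\hat S(X(t'),Y(t))\le\hat S_{t'}-\langle\dot Y(t'),Y(t')-Y(t)\rangle .$$
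Let $E(t,t')\ge0$ be the right side minus the left side. Replacing either point by $\xi_\star$, whose velocity is zero, shows that $|\hat S_t-\hat S(\xi_\star)|\le Dr$. Also,
$$E(t,t+h)+E(t+h,t)=-\frac d{dt}\frac12\|\Delta_h\xi\|^2 .$$
So the average $\bar E(h)$ of $E(t,t+h)$ over $t\in[0,T]$ lies in $[0,h^2r^2/(2T)]$.

Put $P(h)=\frac12|\Delta_hX|_T^2$ and $Q(h)=\frac12|\Delta_hY|_T^2$. The averages of $\langle\dot X(t+h),\Delta_hX\rangle$ and $\langle\dot Y(t+h),\Delta_hY\rangle$ are $P'(h)$ and $Q'(h)$. Hence
$$\bar E(h)=P'(h)-Q'(h)-\frac1{2T}\Big[\|\Delta_hX\|^2\Big]_{0}^{T}+\frac1T\int_0^h(\hat S_{T+s}-\hat S_s)\,ds .$$
It follows that $|P'-Q'|\le(h^2r^2+2hDr)/T$. Integrate from $0$ to $h$ and divide by $h^2/2$. The case $h=0$ follows by taking a limit. ∎

**Lemma 5 (Short-Time Displacement).** *Let $L<\infty$, and let $\Lambda$ be a Lipschitz constant of $G$ on the ball of radius $D$ about $\xi_\star$. For $t\ge0$ and $h>0$,*
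$$v(t+h)^2\le\|\sigma_h\xi(t)\|^2+\Lambda hr^2 .$$

*Proof.* Let $\nu=-\dot\xi-G(\xi)\in N(\xi)$. The function $s'\mapsto\langle\nu(s),\xi(s')\rangle$ is maximal at $s'=s$, so $\langle\nu,\dot\xi\rangle=0$ almost everywhere. Thus, for almost all $s,s'\in[t,t+h]$,
$$-\langle G(\xi(s)),\dot\xi(s')\rangle\ge\|\dot\xi(s')\|^2-\Lambda hr^2\ge v(t+h)^2-\Lambda hr^2 .$$
Integrating over $s'\in[s,t+h]$ and using $\nu(s)\in N(\xi(s))$ gives
$$\langle\dot\xi(s),\xi(t+h)-\xi(s)\rangle\ge(t+h-s)\big(v(t+h)^2-\Lambda hr^2\big).$$
The integral of the left side over $s\in[t,t+h]$ is $\frac12\|\Delta_h\xi(t)\|^2$, which proves the claim. ∎

*Proof of Theorem 1.* The equations give $\operatorname{res}(u(t))\le\sqrt{k+1}\,v(t)$ and
$$v(0)\le\operatorname{res}(u(0))+2\sum_j\|g_j(e^j(0))\|\le v_0,$$
for a positive constant $v_0$ that depends only on $k,n,m,L,D$. We will find a constant $M$ such that, for every $\tau\ge1$ and every solution within distance $D$ of an equilibrium,
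$$v(0)\le r:=v_0\tau^{-\theta}\quad\Longrightarrow\quad v(M\tau+1)\le r/2.\tag{7}$$

*Step 1: Time scales.* Let $H\ge1$, $T=M\tau$, and
$$h_j=H\tau^{\theta-\alpha_j},\qquad\alpha_j=\frac{1-\beta_j}{2\beta_j}\qquad(1\le j\le k).$$
If $L=\infty$, take $h_0=0$. If $L<\infty$, take $h_0=\min\{1,1/(16\Lambda)\}$. The latter has the same dependence on $\tau$ as the other $h_j$, because the formula gives $\alpha_0=\theta$. Since $\beta_1\ge1/(2\theta)$, we have
$$h_0\le1\le h_1\le\dots\le h_k=H\tau^\theta .$$

The recursion (2) yields
$$\alpha_{j-1}\beta_{j-1}=\frac{1-\beta_{j-1}}2\ \ (\text{if }\beta_{j-1}>0),\qquad \alpha_j+\frac{\theta\beta_{j-1}}{1+\beta_{j-1}}+\frac12=\theta .$$
Let $C_H$ denote constants that may also depend on $H$. By the first identity, the right side of (4) is at most $C_HrM^{-1/p_j}$ for $h\ge h_{j-1}$. This also holds when $\beta_{j-1}=0$. By the second identity, the right side of (5) is at most $C_HrM^{-1/2}$ for $h\le h_j$. For $h\le h_k$, the bound in Lemma 4 is at most $C_Hr^2/M$, because $\tau^{-1}\le r/v_0$. Finally, $|\sigma_{h_k}\xi|_T\le2Dr/(Hv_0)$.

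Given $\varepsilon>0$, we can therefore choose first $H$ and then $M$, independently of $\tau$, so that:

- (a) $|\sigma_he^j|_T\le\varepsilon r$ for $h\ge h_{j-1}$;
- (b) $|\sigma_hz^j-\dot z^j|_T\le\varepsilon r$ for $h\le h_j$;
- (c) $\big||\sigma_hX|_T-|\sigma_hY|_T\big|\le\varepsilon r$ for $h\le h_k$;
- (d) $|\sigma_{h_k}\xi|_T\le\varepsilon r$.

*Step 2: Descent through the scales.* Put $\gamma_j=|\sigma_{h_j}\xi|_T$. Fix $j\ge1$ and let $h=h_{j-1}$. Suppose $j\in J_x$; the other case is symmetric.

For $l\ge j$, applying (b) at $h$ and at $h_j$ gives $|\sigma_hz^l|_T\le\gamma_j+2\varepsilon r$. Taking $l=j$ and using (a) gives $|\sigma_hx|_T\le\gamma_j+3\varepsilon r$. For $l<j$ in $J_x$, (a) then gives $|\sigma_hz^l|_T\le\gamma_j+4\varepsilon r$. This bounds every block of $X$, and (c) transfers the bound to $Y$:
$$\gamma_{j-1}\le2\sqrt{k+1}\,(\gamma_j+4\varepsilon r)+\varepsilon r .$$
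Starting from (d), we obtain $\gamma_0\le r/4$ when $\varepsilon$ is small enough in terms of $k$.

If $L=\infty$, then $v(T)\le|\dot\xi|_T=\gamma_0$. If $L<\infty$, averaging Lemma 5 over $t\in[0,T]$ gives $v(T+1)^2\le\gamma_0^2+r^2/16$. This proves (7).

*Step 3: Iteration.* The distance to $\xi_\star$ does not increase, so (7) can be applied successively with $\tau=2^{i/\theta}$, $i=0,1,\dots$. The speed is at most $v_02^{-i}$ after time $(M+1)2^{i/\theta}$. Hence
$$v(t)\le2v_0\big((M+1)/t\big)^\theta .$$
Since $v\to0$, every cluster point of the solution is an equilibrium. The distance to that equilibrium is nonincreasing, so the solution converges to it. ∎

**Remark.** The dimension enters only through the comparison of $\ell^p$ and $\ell^2$ norms. With penalties $\|e^j\|^{p_j}/p_j$, the same proof gives a dimension-free constant, at the cost of separability.

### C. Arbitrary Regularizers

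We turn to Theorem 2. Let $(\phi,q)$ and $(\psi,q')$ be the regularizers of $x_1$ and $y_1$, and put $B=1+\|q\|+\|q'\|$. All other coordinates and their virtual variables will stay at zero, so we drop the subscript $1$. A side of order zero simply contributes no terms below.

For $\delta>0$, the set $K=\{\phi\le\delta\}$ is a convex body, and it shrinks to $\{0\}$ as $\delta\to0$. By John's theorem [16], there are a point $e_0$ and a centered ellipsoid $\mathcal E$ with
$$e_0+\mathcal E\subseteq K\subseteq e_0+k_x\mathcal E .$$
Since $0\in K$, this implies $K\subseteq2k\mathcal E$. Choose $e_0'$ and $\mathcal E'$ for $\psi$ in the same way. We call the $k$ semi-axis lengths of $\mathcal E$ and $\mathcal E'$ the *$\delta$-scales*.

**Lemma 6 (Persistent Oscillation).** *Suppose that $0<\ell<\ell'$ and that no $\delta$-scale lies in $(\ell,\ell')$. Let $0<r\le\delta/(2kB\ell)$ and $\omega=2Br/\ell'$. For $S=\omega xy$, there is a solution of (1) with*
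$$\|\xi(0)\|\le\ell'/2+\|e_0\|+\|e_0'\|,\qquad\operatorname{res}(u(0))\le r,$$
*such that*
$$\operatorname{res}(u(t))\ge\frac r{2B}\qquad\text{for }0\le t\le\frac{\ell'^2}{192B^4\delta}.$$

*Proof.* We build a lossless motion that nearly solves (1). Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the axes of $\mathcal E$ and $\mathcal E'$ with semi-axis length at most $\ell$. Put
$$\mu=1+\|\Pi q\|^2,\qquad\mu'=1+\|\Pi'q'\|^2,\qquad a=\ell'/(2B),$$
so that $\omega a=r$. Solve
$$\mu\dot{\tilde x}=-\omega\tilde y,\qquad\mu'\dot{\tilde y}=\omega\tilde x,\qquad\tilde u(0)=(a/\sqrt\mu,0).$$
Then $\mu\tilde x^2+\mu'\tilde y^2=a^2$. Hence $a/B\le\|\tilde u\|\le a$ and $|\dot{\tilde x}|,|\dot{\tilde y}|\le r$. Define
$$\tilde e=e_0+(\tilde x-\tilde x(0))(I-\Pi)q,\qquad\tilde z=\tilde xq-\tilde e,\qquad\tilde f=\dot{\tilde x}\,\Pi q .$$
These satisfy
$$\dot{\tilde x}=-\omega\tilde y-\langle q,\tilde f\rangle,\qquad\dot{\tilde z}=\tilde f,$$
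which are the equations for $(x,z)$ with $\tilde f$ in place of $\nabla\phi$. Define the dual quantities in the same way, and start the true solution at $\xi(0)=\tilde\xi(0)$. The two initial bounds follow directly.

The vector $\tilde e-e_0$ lies in the span of the long axes and has norm at most $\ell'$. So $\tilde e\in K$. For every $e\in K$, we have $\|\Pi e\|\le2k\ell$, and therefore
$$|\langle e,\tilde f\rangle|\le2k\ell Br\le\delta .$$
If $e\notin K$, then $\delta e/\phi(e)\in K$ by convexity. It follows that $\langle e,\tilde f\rangle\le\delta+\phi(e)$ for all $e$. With $e=xq-z$, convexity now gives
$$-\langle e-\tilde e,\nabla\phi(e)-\tilde f\rangle\le\big(\phi(\tilde e)-\phi(e)\big)+\big(\delta+\phi(e)\big)+\delta\le3\delta .$$

The derivative of $\frac12\|\xi-\tilde\xi\|^2$ is the left side plus its dual counterpart, since the terms in $\omega$ cancel. Thus $\|\xi-\tilde\xi\|^2\le12\delta t$. On the stated interval, this gives $\|u\|\ge a/(2B)$. Finally, $\operatorname{res}(u)=\omega\|u\|$. ∎

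*Proof of Theorem 2.* We may assume that $\mathcal R(t)\to0$. Put
$$\kappa=\min\Big\{D,\ \frac1{2kB},\ \frac{L\min\{1,D\}}{2B}\Big\},$$
and choose $M\ge1$ with
$$\mathcal R\big(M^2/(192B^4)\big)<\kappa/(2B).\tag{8}$$
Extend (2) backwards by setting $\beta_{-1}=2\theta\beta_0-1$. This equals $-1$ if $L=\infty$ and $-\beta_0$ if $L<\infty$. For small $\delta$, the numbers
$$\ell_{-1}=\delta^{(1-\beta_{-1})/2},\qquad\ell_j=M\delta^{(1-\beta_j)/2}\ \ (0\le j<k),\qquad\ell_k=D$$
are strictly increasing. They bound $k+1$ disjoint open intervals, and there are only $k$ scales. So some interval $(\ell_{j-1},\ell_j)$ with $0\le j\le k$ contains no $\delta$-scale.

Apply Lemma 6 to that interval with $r=\kappa\delta/\ell_{j-1}$. Since $(1+\beta_{j-1})/2=\theta\beta_j$, we have
$$\kappa M^{-1}\delta^{\theta\beta_j}\le r\le\kappa\delta^{\theta\beta_j}\le D .$$
If $L<\infty$, then $\beta_{j-1}+\beta_j\ge0$, and so
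$$\omega\le\frac{2B\kappa\,\delta^{(\beta_{j-1}+\beta_j)/2}}{\min\{1,D\}}\le L .$$
Also, $\|\xi(0)\|\le D$ for small $\delta$. The solution is therefore admissible in Definition 2, and
$$\mathcal R(T)\ge\frac r{2B}\qquad\text{at}\qquad T=\frac{\ell_j^2}{192B^4\delta}\ge\frac{\min\{1,D\}^2}{192B^4}\,\delta^{-\beta_j}.$$

If $\beta_j=0$, then $L=\infty$ and $j=0$. In that case $r=\kappa$ and $T=M^2/(192B^4)$, contradicting (8). Hence $\beta_j>0$. As $\delta\to0$, we get $T\to\infty$, while $T^\theta\mathcal R(T)$ stays above a positive constant. ∎

For even regularizers, one can take $e_0=0$ and $e_0'=0$. The slow solutions then start with aligned virtual variables.

### D. Revisiting Existing Regularizers

Two features of the method in [4], symmetry and quadratic growth, each limit its rate.

**Corollary 7 (Symmetric and Quadratic Penalties).**

1. *If $x_1$ and $y_1$ have the same regularizer, then Theorem 2 holds with the smaller exponent belonging to order $k/2$.*
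2. *If their penalties are bounded below by a positive multiple of $\|e\|^2$ near $0$, then $\liminf_{t\to\infty}t^{1/2}\mathcal R(t)>0$.*

*Proof.* In the first case, take $\mathcal E=\mathcal E'$. There are at most $k/2$ distinct scales, so the same pigeonhole argument applies with the sequence (2) of order $k/2$.

In the second case, all scales are at most $C\sqrt\delta$ for small $\delta$. Apply Lemma 6 with $\ell=C\sqrt\delta$, $\ell'=D$ and $r=\kappa\delta/\ell$, and let $\delta$ vary. ∎

The second statement identifies the price of acceleration. Some penalty must be flatter than quadratic, and a power penalty with $p>2$ relaxes only algebraically. Thus (3) improves the worst case, but can be slower than quadratic regularization on well-conditioned problems.

## IV. Application: Distributed Solution to Linear Programs

We now show that the acceleration survives discretization with a constant step. Consider a linear program with an optimal solution,
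$$\min_x\ c^Tx\quad\text{subject to}\quad Ax\le b,$$
and its Lagrangian $S=c^Tx+y^T(Ax-b)$ on $\mathbb R^n\times\mathbb R^m_{\ge0}$.

Take $k\ge2$ and the numbers $\theta,p_j$ for $L=\infty$. Form (3), but omit the quadratic copy $j=1$, whose role will be played by the discretization. Write
$$\hat S=f_1(X)+y^TAx-f_2(Y),$$
and include the constraint $y\ge0$ in $f_2$. The primal-dual hybrid gradient method [17] for $\hat S$ is
$$\begin{aligned}X_t&=\operatorname{prox}_{\eta f_1}\big(X_{t-1}-\eta(A^Ty_{t-1},0)\big),\\ Y_t&=\operatorname{prox}_{\eta f_2}\big(Y_{t-1}+\eta(A(2x_t-x_{t-1}),0)\big).\end{aligned}\tag{9}$$
Both proximal maps split over coordinates, and each step uses one product with $A$ and one with $A^T$.

**Theorem 8 (Constant-Step Iteration).** *Let $\eta>0$ with $\eta\|A\|<1$, and let $\xi_0$ be within distance $D$ of an equilibrium. Then (9) satisfies*
$$\operatorname{res}(u_t)\le Ct^{-\theta}\qquad(t\ge1),$$
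*where $C$ depends only on $k,n,m,D,\eta,\|A\|$.*

For $k=3$, we may keep one copy of $x$ and one of $y$, as in [4]. Their powers are $p_2\approx4.38$ and $p_3\approx12.44$, and $\theta\approx0.9196$. The constant does not involve an error-bound constant of the program.

*Proof.* Write $\dot\xi_t=\xi_t-\xi_{t-1}$, use integer shifts, and let $|\cdot|_T$ average over $t=0,\dots,T-1$. Let $W$ be $I/\eta$ minus the symmetric operator that maps $(x,y)$ to $(A^Ty,Ax)$ and vanishes on the virtual variables. Then $W$ is positive definite and, as in [18], (9) reads
$$-W\dot\xi_t\in G(\xi_t)+N(\xi_t).$$
In particular, $\dot z^j_t=\eta g_j(e^j_t)$. Expanding a square gives
$$\tfrac12\|\Delta_h\xi_{t-1}\|_W^2-\tfrac12\|\Delta_h\xi_t\|_W^2=\tfrac12\|\Delta_h\dot\xi_t\|_W^2-\langle W\Delta_h\dot\xi_t,\Delta_h\xi_t\rangle,\tag{10}$$
and monotonicity gives
$$-\langle W\Delta_h\dot\xi_t,\Delta_h\xi_t\rangle\ge\eta^{-1}\sum_j\langle\Delta_he^j_t,\Delta_h\dot z^j_t\rangle\ge0 .$$
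Thus $v(t)=\|\dot\xi_t\|_W$ is nonincreasing. The $W$-distance to an equilibrium is nonincreasing by the same argument. Moreover, $v(1)\le C$ and $\operatorname{res}(u_t)\le Cv(t)$.

Shift the index so that $v\le r$ from time $0$ on. The sum of (10) over $t\ge0$ is at most $h^2r^2/2$. Using $\sigma_hf-\dot f=h^{-1}\sum_{s=1}^h\Delta_s\dot f$, the proof of Lemma 3 gives (4) and (5) for $j\ge2$. The first term on the right of (10) gives, in addition,
$$|\sigma_h\xi-\dot\xi|_T\le ChrT^{-1/2}.\tag{11}$$

Next we adapt Lemma 4. Define $E$ as before, with the velocities $\dot X$ and $\dot Y$ replaced by the corresponding blocks of $W\dot\xi$. Again $E\ge0$ and $|\hat S_t-\hat S(\xi_\star)|\le Cr$. Since
$$E(t,t+h)+E(t+h,t)=-\langle W\Delta_h\dot\xi_t,\Delta_h\xi_t\rangle,$$
equation (10) gives $0\le\bar E(h)\le h^2r^2/(2T)$. Explicitly,
$$E(t,t+h)=\Delta_h\hat S_t+\frac{\langle\dot X_t,\Delta_hX_t\rangle-\langle\dot Y_{t+h},\Delta_hY_t\rangle}{\eta}+\sum_{i=1}^h\big(\langle A\dot x_{t+h},\dot y_{t+i}\rangle-\langle A\dot x_{t+i},\dot y_t\rangle\big).$$

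We average each term, up to errors $O(r^2+(h^2r^2+hr)/T)$. The first term is within this error. The identities
$$\Delta_{h+1}X_{t-1}=\Delta_hX_t+\dot X_t,\qquad\Delta_{h-1}Y_t=\Delta_hY_t-\dot Y_{t+h}$$
show that the two inner products in the fraction average to $P(h+1)-P(h)$ and $Q(h)-Q(h-1)$. Let $\chi(i)$ be the average of $\langle A\dot x_{t+i},\dot y_t\rangle$. After shifting indices, the last sum averages to
$$\sum_{i=1}^h\big(\chi(h-i)-\chi(i)\big)=\chi(0)-\chi(h)=O(r^2).$$
Summing over the shifts $1,\dots,h$, and using $P(1)=O(r^2)$ and $P(h+1)-P(h)=O(hr^2)$, we obtain
$$\Big||\sigma_hX|_T^2-|\sigma_hY|_T^2\Big|\le C\Big(\frac{r^2}h+\frac{hr^2+r}T\Big).$$

Now repeat Step 1 of the proof of Theorem 1, rounding $T$ and $h_1,\dots,h_k$ up to integers. Statements (a) and (b) hold for $j\ge2$, and (d) holds as before. Statement (c) holds for $h_1\le h\le h_k$, because $h_1\ge H$ is large. Step 2, run from $j=k$ down to $j=2$, gives $\gamma_1\le C\varepsilon r$.

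Here $\theta-\alpha_1=1/2$, so $h_1=\lceil H\sqrt\tau\rceil$. By (11), $|\dot\xi|_T\le\gamma_1+\varepsilon r$ for large $M$. Hence $v(T)\le C\varepsilon r\le r/2$ for small $\varepsilon$, and Step 3 completes the proof. ∎

## V. Conclusion

The best worst-case exponent of separable regularization is determined by the total number of virtual copies and by whether the gradient is Lipschitz. Power penalties attain it, however the copies are divided between the primal and dual variables. Each additional copy roughly halves the distance to the exponent $1$ of anchored methods, without introducing a clock or additional communication.

The lower bound concerns the worst case at each horizon, so a fixed function may converge faster. We have not optimized the constants, and we have not shown that the exponent in Theorem 8 is optimal among discrete schemes.
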